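\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage[a4paper, total={5.3in, 8in}]{geometry}

\newcommand{\err}{\mathrm{err}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Sharp accuracy guarantees for interpretable classifiers obtained via median discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
One can obtain interpretable classifiers for tabular data by cutting each
numerical attribute at its median and taking the best Boolean formula over the
resulting bits. We determine how much accuracy this can cost when the attributes
are independent, symmetric and log-concave and the target is a linear threshold
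function. The best formula then has accuracy at least $3/4$, whatever the number
of attributes, the weights and the threshold. With noise, as in logistic and
probit regression, the formula keeps at least half of the advantage that the best
numerical classifier has over a coin toss, and this holds for every selected set
of attributes. The constant $3/4$ is attained. No other way of turning each
attribute into one bit has a better guarantee, even if it is tailored to the
target. We prove corresponding bounds for all impurity measures and also find the
exact worst case when log-concavity is dropped.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A classifier meant to be read by a person usually says that a measurement is high
or low, and does not use its exact value. Some accuracy is lost in this way before
any learning takes place, and no amount of training data can bring it back.

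Jaakkola, Janhunen, Kuusisto, Rankooh and Vilander \cite{source} study a
particularly simple method of this kind. They cut each numerical attribute at its
median, select a few of the resulting bits, and compute the most accurate Boolean
formula over them. On most of their twelve datasets the formulas are competitive
with random forests and XGBoost. They also bound the sample size needed to
approach the \emph{ideal classifier}, that is, the best formula over the selected
bits with respect to the background distribution. The median cut is intentionally
crude, and they propose more carefully chosen discretizations as future work.

Their analysis does not say how good the ideal classifier itself is. This article
asks the following question: \emph{if the numerical attributes determine the
target, how accurate must the ideal classifier on the median bits be?} The cut
does not look at the target, the attributes may have very different weights, and
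there may be many of them. We show that for a standard family of linear models the
answer is nevertheless exactly 75 percent.

\subsection{Overview of our results and contributions}

We consider independent attributes $X_1,\dots,X_k$ with symmetric log-concave
densities. Gaussian, uniform, logistic and Laplace attributes are all allowed, in
any combination. The target $q$ is true when
\[
w_1X_1+\dots+w_kX_k+Z>\theta ,
\]
where the noise $Z$ is either zero or symmetric and log-concave. Let $\beta$ be the
least error of any classifier that sees the numerical values, and let
$\varphi_{\id}$ be the ideal classifier on the median bits. We prove that
\begin{equation}\label{eq:main}
\err(\varphi_{\id})\ \le\ \frac14+\frac{\beta}{2}.
\end{equation}
The same inequality holds after any selection of features
(Corollary~\ref{cor:error}). It is a special case of Theorem~\ref{thm:main}, which
compares the conditional probability of $q$ given the bits with a uniform random
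variable on $[\beta,1-\beta]$.

For noise-free targets, the bound $1/4$ is attained by every even number of equally
weighted Laplace attributes. As their number grows, no choice of one bit per
attribute gets below $1/4$ in the limit (Theorem~\ref{thm:optimal}). Thus
\emph{the median cut is optimal in the worst case among all one-bit
discretizations}, including those that know the target. Without log-concavity, the
worst-case error for $k$ attributes is exactly
$\frac12-2^{-k-1}\binom{k}{\lfloor k/2\rfloor}$, which tends to $1/2$
(Theorem~\ref{thm:heavy}).

Since \eqref{eq:main} is an equality in infinitely many dimensions, its proof cannot
afford the error term of a normal approximation. We proceed in three steps; the
details are in the Appendix.
\begin{enumerate}
\item For Laplace attributes with arbitrary weights, we write the distribution of
the bits as a mixture of distributions on chains of the Boolean cube. On each chain
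the error is a trapezoid sum for $\int_0^1\min(u,1-u)\,du=1/4$, and so it is at most
$1/4$.
\item We show that the accuracy of a monotone classifier is a unimodal function of
the magnitude of any one attribute. By a fixed-point argument, the attributes can
then be replaced, one at a time, by Laplace attributes without making the task
easier.
\item We treat the threshold as one more attribute, and we handle the noise by a
correlation inequality.
\end{enumerate}

\subsection{Further related work}

The cost of dichotomization is an old topic in statistics. A median split of a
normal variable retains the fraction $2/\pi$ of its variance \cite{cox,cohen}, and
the practice is widely discouraged in regression \cite{royston}. Those results
concern variance and statistical power, whereas ours concern classification error.
For recent work on choosing the cut points with the help of the target, see
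\cite{garcia}.

The noise-free case with a centered threshold also occurs in the theory of two-tier
elections. There the attributes are district margins, the bits name the district
winners, and an error is an election won against the popular vote. For many
districts of equal size, the probability of this tends to $1/6$ for uniform margins
\cite{may} and to about $0.206$ for Gaussian margins; see \cite{feix}. Three
districts of unequal sizes with uniform margins are treated in \cite{kaniovski}.
These works compute the probability in specific models. We are not aware of an
earlier proof of the bound $1/4$ for arbitrary $k$ and arbitrary weights, even for
Gaussian or uniform attributes.

The work closest to our first step is the proof of Gaffke's conjecture by Vlassis
and Thomas \cite{vlassis}; see also \cite{ming}. They show that if $Y_1,\dots,Y_n$
are independent and nonnegative with means at most one, and $\xi_0,\dots,\xi_n$ are
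further independent standard exponential variables, then
$\Pr[\sum_{i\ge1}(Y_i-1)\xi_i\le\xi_0\mid Y]$ is a valid $p$-value. We owe to them
the idea of comparing a product measure with measures on chains, built by inserting
one coordinate at a time and controlled by identities for exponential variables and
by log-concavity. Their theorem is a one-sided bound involving the extra variable
$\xi_0$. We need an exact decomposition without that variable, and we prove it from
scratch in Lemma~\ref{lem:chains}.

Our second step uses a monotonicity theorem of Efron \cite{efron}, together with the
single-crossing comparison with exponential distributions familiar from reliability
theory \cite{barlow}. The use of the Erd\H{o}s--Ko--Rado theorem for weighted sums,
as in our proof of Theorem~\ref{thm:heavy}, goes back to Liggett \cite{liggett}.

\section{Preliminaries}\label{sec:preliminaries}

A density is \textbf{log-concave} if its logarithm is concave, the value $-\infty$
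being allowed. A real random variable is \textbf{symmetric log-concave} if it has an
even log-concave density. Sums of independent variables with log-concave densities
again have log-concave densities. If $V$ has an even density, then $\sgn V$ is a
uniform sign independent of $|V|$. We call such a $V$ a \textbf{Laplace} variable if
$|V|$ is exponential, and a \textbf{standard} one if $\E|V|=1$. We write
$u_+=\max(u,0)$ and put $\sgn 0=0$.

A \textbf{linear task} consists of independent attributes $X_1,\dots,X_k$ with
densities and with medians $m_1,\dots,m_k$, a noise variable $Z$ independent of them,
and real numbers $w_1,\dots,w_k,\theta$. Its target $q$ is the event
$\sum_iw_iX_i+Z>\theta$. The task is \textbf{noise-free} if $Z=0$ and
\textbf{balanced} if $\Pr[q]=1/2$. It is \textbf{regular} if each $X_i-m_i$ is
symmetric log-concave and $Z$ is either zero or symmetric log-concave. Logistic and
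Gaussian noise give the logistic and probit regression models. The
\textbf{Bayes error} of the task is
\[
\beta:=\E\min\big(\Pr[q\mid X_1,\dots,X_k],\ \Pr[\neg q\mid X_1,\dots,X_k]\big).
\]

The \textbf{median bit} $p_i$ is the proposition $X_i>m_i$. As in \cite{source}, a
\textbf{type} is a conjunction that fixes the truth value of every $p_i$, and the
\textbf{ideal classifier} $\varphi_{\id}$ is the disjunction of the types $t$ with
$\Pr[q\mid t]\ge1/2$. The \textbf{error} $\err(\varphi)$ of a formula is the
probability that its truth value differs from that of $q$. The \textbf{posterior} is
the random variable $F:=\Pr[q\mid p_1,\dots,p_k]$. The ideal classifier has the least
error among all formulas, namely
\[
\err(\varphi_{\id})=\E\min(F,1-F).
\]
An \textbf{impurity measure} is a continuous concave function $I:[0,1]\to\mathbb R$
with $I(u)=I(1-u)$. Besides $\min(u,1-u)$, the usual examples are $u(1-u)$ and the
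binary entropy. For these two, $\E I(F)$ is the least squared loss and the least
logarithmic loss of a prediction based on the bits.

We use the following three classical results.
\begin{itemize}
\item \textbf{Efron's theorem} \cite{efron}. Let $V_1,\dots,V_n$ be independent with
log-concave densities and sum $T$. If $H:\mathbb R^n\to\mathbb R$ is bounded, Borel and
nondecreasing in each coordinate, then $\E[H(V_1,\dots,V_n)\mid T]=\eta(T)$ for a
bounded nondecreasing function $\eta$.
\item \textbf{Kakutani's theorem} \cite{kakutani}. Let $K$ be a nonempty compact convex
subset of a Euclidean space. If a map $\Gamma$ from $K$ to the nonempty convex subsets
of $K$ has a closed graph, then $x\in\Gamma(x)$ for some $x\in K$.
\item \textbf{The Erd\H{o}s--Ko--Rado theorem} \cite{ekr}. For $1\le j\le n/2$, a family
of pairwise intersecting $j$-element subsets of an $n$-element set has at most
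$\frac jn\binom nj$ members.
\end{itemize}

\section{Discretization and feature selection}\label{sec:main}

The bits are informative when the posterior tends to lie far from $1/2$. Our main
theorem says that, by any impurity measure, it does so at least as much as a uniform
random variable on $[\beta,1-\beta]$. The proof is given in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Fix a regular linear task with posterior $F$ and Bayes error $\beta$, and let $U_\beta$
be uniformly distributed on $[\beta,1-\beta]$. Then
\[
\E I(F)\le\E I(U_\beta)
\]
for every impurity measure $I$. If the task is balanced, the inequality holds for every
continuous concave $I:[0,1]\to\mathbb R$.
\end{theorem}

Short formulas use only a few attributes. The attributes left out act as noise, so the
theorem applies to every selection.

\begin{corollary}\label{cor:error}
Fix a regular linear task and a set $J\subseteq\{1,\dots,k\}$. Let $\beta_J$ be the
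least error of any classifier that sees the values $X_i$ for $i\in J$, and let
$\varphi^J_{\id}$ be the ideal classifier over the bits $p_i$ for $i\in J$. Then
\[
\err(\varphi^J_{\id})\le\frac14+\frac{\beta_J}{2}.
\]
In particular, $\err(\varphi_{\id})\le1/4$ for every noise-free regular linear task.
\end{corollary}

\begin{proof}
The variable $Z+\sum_{i\notin J}w_i(X_i-m_i)$ is zero or symmetric log-concave. With it
as the noise, and with a shifted threshold, the attributes in $J$ form a regular linear
task with target $q$ and Bayes error $\beta_J$. Apply Theorem~\ref{thm:main} with
$I(u)=\min(u,1-u)$, and note that $I(U_{\beta_J})$ is uniform on $[\beta_J,1/2]$.
\end{proof}

For example, if three attributes of a regular task allow an accuracy of 90 percent, then
a formula over their three median bits reaches at least 70 percent. For a balanced
noise-free regular task, Theorem~\ref{thm:main} also shows that the least squared loss is
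at most $1/6$, and that the median bits carry at least $1-1/(2\ln2)>0.278$ bits of
information about the target.

Corollary~\ref{cor:error} extends to tables that also have categorical attributes,
provided that these are kept and are independent of the $X_i$ and $Z$. The weights and the
threshold may depend on them arbitrarily: we condition on their values and average the
bound. Moreover, $X_i$ may be any strictly increasing function of the recorded attribute,
such as its logarithm, since this does not change the median bit.

When the task is to compare two rows, symmetry need not be assumed.

\begin{corollary}\label{cor:pairs}
Let $X_1,\dots,X_k$ be independent with arbitrary log-concave densities, and let
$(X'_1,\dots,X'_k)$ be an independent copy of this row. For all weights $w_i$, some formula
over the propositions $X_i>X'_i$ decides whether $\sum_iw_iX_i>\sum_iw_iX'_i$ with error at
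most $1/4$.
\end{corollary}

\begin{proof}
The differences $X_i-X'_i$ are independent and symmetric log-concave, so
Corollary~\ref{cor:error} applies to them.
\end{proof}

\subsection{Bounds for other discretizations and distributions}

One might hope to improve the guarantee by choosing the cut points after looking at the
target. The next theorem rules this out, even if each attribute may be split into two
arbitrary sets. It also shows that for $\beta=0$, Theorem~\ref{thm:main} is sharp for every
$I$. The proof is in Appendix~\ref{app:optimal}.

\begin{theorem}\label{thm:optimal}
Let $X_1,\dots,X_k$ be independent standard Laplace variables, and let $q$ be the event
$X_1+\dots+X_k>0$.
\begin{enumerate}
\item[(a)] If $k\ge2$ is even, then $\err(\varphi_{\id})=1/4$.
\item[(b)] For each $k$, choose any Borel sets $D_{k,1},\dots,D_{k,k}\subseteq\mathbb R$, and
let $F_k$ be the conditional probability of $q$ given the truth values of the propositions
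$X_i\in D_{k,i}$. Then for every continuous concave $I:[0,1]\to\mathbb R$,
\[
\liminf_{k\to\infty}\E I(F_k)\ge\int_0^1I(u)\,du .
\]
In particular, every formula over these propositions has error at least $1/4-o(1)$.
\end{enumerate}
\end{theorem}

With heavy tails, a single extreme attribute can decide the target, and the bits do not show
which attribute it is. This turns out to be the worst that can happen. The proof is in
Appendix~\ref{app:heavy}.

\begin{theorem}\label{thm:heavy}
Fix $k\ge1$. Over all noise-free linear tasks with $k$ attributes whose densities are symmetric
about their medians, the supremum of $\err(\varphi_{\id})$ is
\[
\frac12-\frac1{2^{k+1}}\binom{k}{\lfloor k/2\rfloor}.
\]
\end{theorem}

This value is $1/4$ for $k\le2$ and $5/16$ for $k=3$. For ten attributes, the largest number
selected in \cite{source}, it is about $0.377$.

\section{Examples}\label{sec:examples}

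\subsection{Regular tasks}

Take a single attribute and put the threshold at its upper quartile. The posterior is $0$ on
$\neg p_1$ and $1/2$ on $p_1$, so the error is $1/4$.

Next take $k$ identically distributed symmetric log-concave attributes and the target
$X_1+\dots+X_k>0$. For $k=2$ the ideal classifier is equivalent to
\[
p_1\lor p_2 ,
\]
and its error is again $1/4$. For general $k$, the majority of the bits is an optimal
prediction. By the bivariate central limit theorem, its error tends to $\arccos(r)/\pi$, where
$r=\E|X_1|/\sqrt{\E X_1^2}$. Table~\ref{tab:limits} lists three cases.

\begin{table}[htb]
\centering
\caption{The limiting error for many equally weighted attributes.}\label{tab:limits}
\vspace{6pt}
\begin{tabular}{|l|c|c|}
\hline
Attributes & $r^2$ & Limiting error\\
\hline
Uniform & $3/4$ & $1/6$\\
\hline
Gaussian & $2/\pi$ & $\approx0.206$\\
\hline
Laplace & $1/2$ & $1/4$\\
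\hline
\end{tabular}
\end{table}

\subsection{Dependent and skewed attributes}

Independence cannot simply be dropped. Let $X_1,X_2$ be jointly standard Gaussian with
correlation $0<r<1$, and let $q$ be the event $X_1>X_2$. The posterior is $1/2$ when the two
bits agree, and it is $0$ or $1$ otherwise. The error is therefore $1/4+\arcsin(r)/(2\pi)$.

Neither can symmetry be dropped. Let $X_1,X_2$ be independent standard exponential variables,
whose median is $\ln2$, and let $q$ be the event $X_1+X_2>\ln(8\ln2)$. The posterior is $0$ when
both bits are false and $1/2$ when exactly one is true. When both are true, it is
$(1+\ln(2\ln2))/(2\ln2)\approx0.957$. The error is thus about $0.261$.

\section{Conclusions}\label{sec:conclusions}

We have shown that on regular linear tasks, median discretization costs at most half of the
advantage over a coin toss, for every selected set of attributes. For noise-free targets the
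resulting accuracy of 75 percent is the best guarantee that any discretization with one bit per
attribute can offer. Tailored cut points can help on particular tasks, but they do not improve
this worst case. Our results concern the true medians and the true ideal classifier, and in this
way they complement the sample bounds of \cite{source}.

Several questions remain. We have not determined the best bound for a fixed Bayes error
$0<\beta<1/2$, nor the best constant for skewed log-concave attributes. We also do not know
whether the error $1/4$ can always be achieved by a weighted majority of the bits, or whether
independence can be relaxed to joint log-concavity with invariance under sign changes of the
coordinates.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Throughout, $\xi,\xi',\xi_1,\xi_2,\dots$ are standard exponential variables, independent of each
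other and of everything else. We write $\mathcal H_n$ for the polytope of functions
$h:\{-1,1\}^n\to[0,1]$ that are nondecreasing in each coordinate. These are the randomized monotone
classifiers. If $P$ is nondecreasing on $\{-1,1\}^n$ and $\varepsilon$ is a uniform sign vector, then
for every $c$,
\begin{equation}\label{eq:variational}
\E(P(\varepsilon)-c)_+=\max_{h\in\mathcal H_n}\E\big[h(\varepsilon)(P(\varepsilon)-c)\big],
\end{equation}
the maximum being attained at $h=\ind\{P>c\}$.

\subsubsection{Laplace attributes}

Fix $n\ge1$ and $a_1,\dots,a_n>0$. For $x\in\{-1,1\}^n$, put
\[
L(x):=\Pr\Big[\sum_{i=1}^nx_ia_i\xi_i>0\Big].
\]
A \textbf{chain} is a sequence $C=(x^0,\dots,x^n)$ that leads from $(-1,\dots,-1)$ to $(1,\dots,1)$ by
changing one coordinate at a time. Writing $L_j=L(x^j)$, we have $0=L_0\le\dots\le L_n=1$. With
$\delta_x$ denoting the point mass at $x$, we associate with $C$ the probability measure
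\[
\nu_C:=\sum_{j=1}^n(L_j-L_{j-1})\,\frac{\delta_{x^{j-1}}+\delta_{x^j}}2 .
\]

\begin{lemma}\label{lem:chains}
The uniform distribution on $\{-1,1\}^n$ is a convex combination of the measures $\nu_C$.
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=1$ the only measure $\nu_C$ is uniform. For the induction step, fix a
chain $C$ in dimension $n$ and a new weight $a=a_{n+1}$. It suffices to write the product of $\nu_C$
and a uniform sign as a convex combination of chain measures in dimension $n+1$.

For $0\le j\le n$, let $S_j=\sum_{i\le n}x^j_ia_i\xi_i$ and
\[
A_j=\Pr[S_j-a\xi>0],\qquad B_j=\Pr[S_j+a\xi>0].
\]
These are the values of the new function $L$ at $(x^j,-1)$ and $(x^j,1)$. Note that $A_0=0$ and
$B_n=1$. Put
\begin{align*}
u_j&:=L_j-A_j=\E\big[e^{-S_j/a}\ind\{S_j>0\}\big],\\
v_j&:=B_j-L_j=\E\big[e^{S_j/a}\ind\{S_j<0\}\big],
\end{align*}
so that $u_j,v_j\ge0$ and $u_j+v_j>0$. For $1\le j\le n$, define
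\[
M_j:=\frac{L_{j-1}+L_j}2,\qquad
\lambda_j:=\frac{u_{j-1}+u_j}{u_{j-1}+u_j+v_{j-1}+v_j}\in[0,1].
\]
We first establish two properties of these numbers. Fix $1\le j\le n$, and let $b$ be the weight of the
coordinate that changes in step $j$. We can write $S_{j-1}=R-b\xi'$ and $S_j=R+b\xi'$, where $R$ is the
sum of the other terms.

\medskip\noindent\emph{An identity.} For imaginary $z$ and real $s$ we have
$\E e^{zs\xi}=1/(1-sz)$ and
\[
\frac1{1-sz}\Big(\frac{b-s}{1-bz}+\frac{b+s}{1+bz}\Big)=\frac b{1-bz}+\frac b{1+bz}.
\]
This identity between characteristic functions gives an identity between signed measures. We convolve
both sides with the distribution of $R$ and evaluate them on $(0,\infty)$. For $s=-a$ and $s=a$ this
yields
\[
(b+a)A_j+(b-a)A_{j-1}=2bM_j=(b-a)B_j+(b+a)B_{j-1},
\]
or equivalently
\[
a(A_j-A_{j-1})=b(u_{j-1}+u_j),\qquad a(B_j-B_{j-1})=b(v_{j-1}+v_j).
\]
By definition, $\lambda_j(v_{j-1}+v_j)=(1-\lambda_j)(u_{j-1}+u_j)$. Using first the last display and
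then the definitions of $u_j$ and $v_j$, we can rewrite this in the two forms
\begin{gather*}
\lambda_j(B_j-B_{j-1})=(1-\lambda_j)(A_j-A_{j-1}),\\
\lambda_j(B_{j-1}+B_j)+(1-\lambda_j)(A_{j-1}+A_j)=2M_j .
\end{gather*}
Adding and subtracting, we obtain
\begin{equation}\label{eq:edge}
\lambda_jB_j+(1-\lambda_j)A_{j-1}=M_j=\lambda_jB_{j-1}+(1-\lambda_j)A_j .
\end{equation}

\medskip\noindent\emph{Monotonicity.} We claim that $\lambda_1\le\dots\le\lambda_n$. We may assume that
$n\ge2$, so that $R$ has a log-concave density $\rho$. For $t<s$ and $y,y'\ge0$ we have
\[
\rho(s+y)\rho(t-y')\le\rho(t+y)\rho(s-y'),
\]
since the arguments on the right lie between those on the left and have the same sum. Average over
independent $y$ and $y'$ distributed as $b\xi$. For the densities $f_{j-1}$ and $f_j$ of $S_{j-1}$ and
$S_j$, this gives $f_{j-1}(s)f_j(t)\le f_{j-1}(t)f_j(s)$. Multiplying by $e^{(t-s)/a}$ and integrating
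over $t<0<s$, we get $u_{j-1}v_j\le v_{j-1}u_j$. Hence
\[
\frac{u_{j-1}}{u_{j-1}+v_{j-1}}\le\lambda_j\le\frac{u_j}{u_j+v_j}
\]
for every $j$, which proves the claim.

\medskip\noindent\emph{Inserting the new coordinate.} Set
\[
\lambda_0=M_0=A_{-1}=B_{-1}=0,\qquad\lambda_{n+1}=M_{n+1}=A_{n+1}=B_{n+1}=1 .
\]
Then \eqref{eq:edge} holds for $0\le j\le n+1$, and $\nu_C(x^j)=M_{j+1}-M_j$ for $0\le j\le n$. For
$0\le\ell\le n$, let $C_\ell$ be the chain
\[
(x^0,-1),\dots,(x^\ell,-1),(x^\ell,1),\dots,(x^n,1),
\]
and consider the convex combination
$\nu=\sum_{\ell=0}^n(\lambda_{\ell+1}-\lambda_\ell)\nu_{C_\ell}$. The chains containing the step from
$(x^{j-1},1)$ to $(x^j,1)$ have total weight $\lambda_j$. Those containing the step from $(x^{j-1},-1)$
to $(x^j,-1)$ have total weight $1-\lambda_j$. Therefore, by \eqref{eq:edge},
\begin{align*}
2\nu(x^j,1)
&=\lambda_j(B_j-B_{j-1})+\lambda_{j+1}(B_{j+1}-B_j)+(\lambda_{j+1}-\lambda_j)(B_j-A_j)\\
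&=\lambda_{j+1}(B_{j+1}-A_j)-\lambda_j(B_{j-1}-A_j)\\
&=(M_{j+1}-A_j)-(M_j-A_j)
\end{align*}
and
\begin{align*}
2\nu(x^j,-1)
&=(1-\lambda_j)(A_j-A_{j-1})+(1-\lambda_{j+1})(A_{j+1}-A_j)\\
&\qquad+(\lambda_{j+1}-\lambda_j)(B_j-A_j)\\
&=(1-\lambda_{j+1})(A_{j+1}-B_j)-(1-\lambda_j)(A_{j-1}-B_j)\\
&=(M_{j+1}-B_j)-(M_j-B_j).
\end{align*}
For $j=0$ and $j=n$, the terms that refer to nonexistent steps vanish by our conventions. Both
expressions equal $\nu_C(x^j)$, as required.
\end{proof}

For a function $G$ on $[0,1]$, the integral of $G\circ L$ against $\nu_C$ is the trapezoid sum for
$\int_0^1G$ with nodes $L_0,\dots,L_n$. For convex $G$ this sum is at least the integral. Thus
Lemma~\ref{lem:chains} gives
\begin{equation}\label{eq:laplace}
\E(L(\varepsilon)-c)_+\ge\int_0^1(u-c)_+\,du=\frac{(1-c)^2}2\qquad(0\le c\le1).
\end{equation}

\subsubsection{Replacing one attribute}

We call a function on $[0,\infty)$ \textbf{unimodal} if it is bounded and continuous and, for some
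$y\in[0,\infty]$, it is nondecreasing to the left of $y$ and nonincreasing to the right of $y$.

\begin{lemma}\label{lem:unimodal}
Let $V=(V_1,\dots,V_n)$, $n\ge1$, have independent symmetric log-concave coordinates with sum $R$, and
let $\varepsilon_0$ be a uniform sign independent of $V$. Let $H_1$ and $H_{-1}$ be bounded Borel
functions on $\mathbb R^n$ that are nondecreasing in each coordinate. Then
\[
g(y):=\E\big[H_{\varepsilon_0}(V)\,\ind\{\varepsilon_0y+R>0\}\big]
\]
is unimodal.
\end{lemma}

\begin{proof}
By Efron's theorem, $\E[H_{\pm1}(V)\mid R]=\eta_{\pm}(R)$ with $\eta_\pm$ bounded and nondecreasing. The
density $\rho$ of $R$ is even, so
\[
g(y)=\frac12\int_{-y}^\infty\eta_+\rho+\frac12\int_y^\infty\eta_-\rho
=g(0)+\frac12\int_0^y\big(\eta_+(-t)-\eta_-(t)\big)\rho(t)\,dt .
\]
The factor $\eta_+(-t)-\eta_-(t)$ is nonincreasing. Hence the integrand changes sign at most once, and
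only from positive to negative.
\end{proof}

We want to replace the magnitude of an attribute by an exponential variable. The right scale for that
variable depends on the classifier, and the best classifier depends on the scale. The next lemma
chooses them together.

\begin{lemma}\label{lem:replace}
Let $h\mapsto g_h$ be an affine map on $\mathcal H_n$ whose values are unimodal functions. Let $Y$ be a
nonnegative constant or the absolute value of a symmetric log-concave variable. Then
\[
\max_{h\in\mathcal H_n}\E g_h(Y)\ \ge\ \inf_{0<a<\infty}\ \max_{h\in\mathcal H_n}\E g_h(a\xi).
\]
\end{lemma}

\begin{proof}
Extend each $g_h$ to $[0,\infty]$ by its limit at infinity. As $g_h$ depends affinely on finitely many
parameters, $(h,y)\mapsto g_h(y)$ is continuous on $\mathcal H_n\times[0,\infty]$. By dominated
convergence, so is $(h,a)\mapsto\E g_h(a\xi)$.

For $0<t<\infty$, define $\alpha(t)\in[0,\infty]$ by $\Pr[Y>t]=e^{-t/\alpha(t)}$. The function $\alpha$
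is nonincreasing. Indeed, for a constant $Y$ it equals $\infty$ when $t<Y$ and $0$ otherwise. In the
other case $Y$ has a log-concave density, and hence a log-concave tail. Then $-\ln\Pr[Y>t]$ is convex
and vanishes at $0$, so its quotient by $t$ is nondecreasing.

For $(h,y,a)\in\mathcal H_n\times[0,\infty]^2$, let $\Gamma(h,y,a)$ be the set of triples $(h',y',a')$
in the same space such that
\begin{enumerate}
\item[(i)] $h'$ maximizes $\E g_{h'}(a\xi)$ over $\mathcal H_n$;
\item[(ii)] $y'$ maximizes $g_h$ over $[0,\infty]$;
\item[(iii)] $\alpha(t)\ge a'$ for $0<t<y$, and $\alpha(t)\le a'$ for $y<t<\infty$.
\end{enumerate}
Condition (i) defines a nonempty convex set. Conditions (ii) and (iii) define nonempty intervals,
because $g_h$ is unimodal and $\alpha$ is nonincreasing. All three conditions are preserved under limits
of the six variables: (i) and (ii) by continuity, and (iii) because $t<y$ and $t>y$ are open conditions
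on $y$. Identifying $[0,\infty]$ with $[0,1]$ by an increasing homeomorphism, we obtain from Kakutani's
theorem a triple with $(h,y,a)\in\Gamma(h,y,a)$.

By (iii), $\Pr[Y>t]\ge\Pr[a\xi>t]$ for $0<t<y$, and the reverse inequality holds for $y<t<\infty$. So
$\min(Y,y)$ is stochastically at least $\min(a\xi,y)$, while $\max(Y,y)$ is stochastically at most
$\max(a\xi,y)$. By (ii), $g_h$ is nondecreasing on $[0,y]$ and nonincreasing on $[y,\infty]$. Since
\[
g_h(t)=g_h(\min(t,y))+g_h(\max(t,y))-g_h(y),
\]
it follows that $\E g_h(Y)\ge\E g_h(a\xi)$. By (i), the right side equals $\max_{h'}\E g_{h'}(a\xi)$.
This maximum is continuous in $a\in[0,\infty]$, so it is at least the stated infimum even if $a=0$ or
$a=\infty$.
\end{proof}

We can now deal with balanced noise-free tasks. We state the conclusion in the form needed later.

\begin{lemma}\label{lem:balanced}
Let $V_1,\dots,V_n$, $n\ge1$, be independent and symmetric log-concave, with sum $T$ and sign vector
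$\varepsilon$. For every $s\in[0,1]$ there is $h\in\mathcal H_n$ with
\[
\E h(\varepsilon)=s\qquad\text{and}\qquad\E\big[h(\varepsilon)\ind\{T>0\}\big]\ge s-\frac{s^2}2 .
\]
\end{lemma}

\begin{proof}
The function $P(x)=\Pr[\sum_ix_i|V_i|>0]$ is nondecreasing, and
$P(\varepsilon)=\Pr[T>0\mid\varepsilon]$. We first show that
\begin{equation}\label{eq:stoploss}
\E(P(\varepsilon)-c)_+\ge\frac{(1-c)^2}2\qquad(0\le c\le1).
\end{equation}
For $n=1$ the left side is $(1-c)/2$. For $n\ge2$ we use induction on the number of variables $V_i$ that
are not Laplace. If there are none, \eqref{eq:stoploss} is \eqref{eq:laplace}. Otherwise we may suppose
that $V_1$ is one of them. For $h\in\mathcal H_n$, put
\[
g_h(y)=\E\big[h(\varepsilon)\ind\{\varepsilon_1y+V_2+\dots+V_n>0\}\big]-c\,\E h(\varepsilon).
\]
This is affine in $h$. It is unimodal in $y$ by Lemma~\ref{lem:unimodal}, because
$h(\pm1,\sgn V_2,\dots,\sgn V_n)$ is nondecreasing in $V_2,\dots,V_n$. By \eqref{eq:variational}, the
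left side of \eqref{eq:stoploss} equals $\max_h\E g_h(|V_1|)$. Likewise, $\max_h\E g_h(a\xi)$ is the same
quantity with $V_1$ replaced by the Laplace variable $\varepsilon_1a\xi$. The latter is at least
$(1-c)^2/2$ for all $a>0$ by the induction hypothesis. Lemma~\ref{lem:replace} now gives
\eqref{eq:stoploss}.

Given $s$, choose $c,\gamma\in[0,1]$ such that $h=\ind\{P>c\}+\gamma\ind\{P=c\}$ has mean $s$. Then
$h\in\mathcal H_n$ and
\[
\E\big[h(\varepsilon)\ind\{T>0\}\big]=\E(P(\varepsilon)-c)_++cs
\ge\frac{(1-c)^2}2+cs=s-\frac{s^2}2+\frac{(1-c-s)^2}2 .\qedhere
\]
\end{proof}

\subsubsection{The threshold and the noise}

We now prove the theorem. Attributes of weight zero affect neither $F$ nor $\beta$, so we discard them.
If no attribute remains, then $F$ is one of the constants $\beta$ and $1-\beta$. The claim then holds
because an impurity measure attains its minimum over $[\beta,1-\beta]$ at both endpoints, and because
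$\beta=1/2$ in the balanced case.

So let $k\ge1$, and put $V_i=w_i(X_i-m_i)$, $\varepsilon_i=\sgn V_i$ and $S=V_1+\dots+V_k$. After shifting
$\theta$, the target is $S+Z>\theta$, and the task is balanced exactly when $\theta=0$. The signs
$\varepsilon_i$ carry the same information as the median bits. Since $Z$ is symmetric,
\[
\beta=\tfrac12\Pr\big[|Z|>|S-\theta|\big].
\]

Let $\varepsilon_0$ be a new independent uniform sign and let
$\varepsilon=(\varepsilon_0,\dots,\varepsilon_k)$. For $y\ge0$, put
\[
T_y=\varepsilon_0y+S,\qquad Q_y=\ind\{T_y+Z>0\},\qquad
\widetilde F=\E\big[Q_{|\theta|}\mid\varepsilon\big].
\]
Then $\widetilde F$ is a nondecreasing function of $\varepsilon$. For a value of $\varepsilon_0$ with
$\varepsilon_0|\theta|=-\theta$ it equals $F$, and reversing all signs turns $\widetilde F$ into
$1-\widetilde F$. Hence the distribution of $\widetilde F$ is the equal mixture of those of $F$ and
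$1-F$, and $\widetilde F=F$ if the task is balanced. In both cases of the theorem we therefore have
$\E I(F)=\E I(\widetilde F)$.

Both $\widetilde F$ and $U_\beta$ have mean $1/2$. Every continuous convex function on $[0,1]$ is a
uniform limit of sums of an affine function and nonnegative multiples of functions $(u-c)_+$. It
therefore suffices to prove $\E(\widetilde F-c)_+\ge\E(U_\beta-c)_+$ for $c\in[0,1]$. We have
\begin{align*}
\E(U_\beta-c)_+
&=\max_{0\le s\le1}\int_{1-s}^1\Big(\frac12+(1-2\beta)\Big(u-\frac12\Big)-c\Big)\,du\\
&=\max_{0\le s\le1}\Big(s-\frac{s^2}2-cs-s(1-s)\beta\Big).
\end{align*}
So we fix $c,s\in[0,1]$, and it remains to show that
\begin{equation}\label{eq:goal}
\E(\widetilde F-c)_++s(1-s)\beta\ \ge\ s-\frac{s^2}2-cs .
\end{equation}

The symmetry of $Z$ gives
\begin{equation}\label{eq:noise}
\E\big[\sgn(Z)\,Q_y\big]=\tfrac12\Pr\big[|Z|>|T_y|\big].
\end{equation}
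For $y=|\theta|$ this equals $\beta$, because $S$ is symmetric. For $h\in\mathcal H_{k+1}$, define
\[
g_h(y)=\E\Big[\big(h(\varepsilon)+s(1-s)\sgn Z\big)\,Q_y\Big]-c\,\E h(\varepsilon).
\]
By \eqref{eq:variational} and \eqref{eq:noise}, the left side of \eqref{eq:goal} is
$\max_hg_h(|\theta|)$. The factor in front of $Q_y$ is nondecreasing in each of $V_1,\dots,V_k,Z$. Thus
$g_h$ is unimodal by Lemma~\ref{lem:unimodal}, where we omit $Z$ from the list of variables if $Z=0$. By
Lemma~\ref{lem:replace} with $Y=|\theta|$, it is enough to find, for each $a>0$, some $h$ with
$\E g_h(a\xi)\ge s-s^2/2-cs$.

Fix $a>0$. The variable $T=\varepsilon_0a\xi+S$ is a sum of $k+1$ independent symmetric log-concave
variables with sign vector $\varepsilon$. Take $h$ from Lemma~\ref{lem:balanced}, so that
\[
\E h(\varepsilon)=s,\qquad
\E[h(\varepsilon)\sgn T]=2\,\E[h(\varepsilon)\ind\{T>0\}]-s\ge s(1-s).
\]
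By Efron's theorem, $\E[h(\varepsilon)\mid T]=\eta(T)$ with $\eta$ nondecreasing. For $t\ne0$, put
\[
\eta_o(t)=\frac{\eta(t)-\eta(-t)}2,\qquad
\psi(t)=\Pr[t+Z>0]-\frac12=\frac{\sgn t}2\Pr\big[|Z|<|t|\big].
\]
Both functions are odd and nondecreasing. Let $\bar\beta=\frac12\Pr[|Z|>|T|]$. As $T$ has an even density,
\[
\E\eta_o(|T|)=\E[h(\varepsilon)\sgn T]\ge s(1-s),\qquad\E\psi(|T|)=\tfrac12-\bar\beta\ge0 .
\]
Two nondecreasing functions of the same random variable have nonnegative covariance. Therefore
\begin{align*}
\E\big[h(\varepsilon)\ind\{T+Z>0\}\big]-\frac s2
&=\E\big[\eta(T)\psi(T)\big]=\E\big[\eta_o(|T|)\psi(|T|)\big]\\
&\ge s(1-s)\Big(\frac12-\bar\beta\Big).
\end{align*}
Together with \eqref{eq:noise}, this gives
\[
\E g_h(a\xi)\ge\frac s2+s(1-s)\Big(\frac12-\bar\beta\Big)+s(1-s)\bar\beta-cs=s-\frac{s^2}2-cs .
\]
This proves \eqref{eq:goal} and the theorem.\qed

\subsection{Proof of Theorem \ref{thm:optimal}}\label{app:optimal}

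For part (a), apply Lemma~\ref{lem:chains} with $n=k$ and all weights equal to one. The error is an
average of trapezoid sums for $\int_0^1\min(u,1-u)\,du$. On every chain $L_{k/2}=1/2$ by symmetry. The
integrand is thus affine between consecutive nodes, and each sum equals $1/4$.

For part (b), let $b_i$ be the truth value of $X_i\in D_{k,i}$, and put $W_i=\E[X_i\mid b_i]$ and
$N_i=X_i-W_i$. We suppress the dependence on $k$. We first show that $\E W_i^2\le1$. If $b_i$ is almost
surely constant, then $W_i=0$. Otherwise, passing to the complement if necessary, we may assume that
$r:=\Pr[X_i\in D_{k,i}]=e^{-t}/2$ for some $t\ge0$. Among the events of probability $r$, the integral of
$X_i$ is largest in absolute value on $X_i>t$, where it equals $r(1+t)$. Hence
\[
\E W_i^2=\frac{\big(\E[X_i\ind\{X_i\in D_{k,i}\}]\big)^2}{r(1-r)}
\le\frac{(1+t)^2}{2e^t-1}\le1 .
\]

Pass to a subsequence that realizes the lower limit in the theorem and along which
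$k^{-1}\sum_i\E W_i^2\to\sigma^2$ for some $\sigma\in[0,1]$. We have $\E W_i^2+\E N_i^2=\E X_i^2=2$, and the
fourth moments of $W_i$ and $N_i$ are bounded uniformly in $i$ and $k$. By the central limit theorem,
$k^{-1/2}\sum_iW_i$ converges in distribution to $\sigma G$, where $G$ is standard Gaussian. By the
inequalities of Chebyshev and Markov,
\[
\frac1k\sum_i\E[N_i^2\mid b_i]\to2-\sigma^2
\qquad\text{and}\qquad
\frac1{k^{3/2}}\sum_i\E\big[|N_i|^3\mid b_i\big]\to0
\]
in probability. Given $b_1,\dots,b_k$, the $N_i$ are independent and centered. Applying the Berry--Esseen
theorem conditionally, we see that
\[
F_k=\Pr\Big[\sum_iN_i>-\sum_iW_i\ \Big|\ b_1,\dots,b_k\Big]
\]
converges in distribution to $\Phi(\kappa G)$. Here $\Phi$ is the distribution function of $G$, and
$\kappa=\sigma/\sqrt{2-\sigma^2}\le1$. For concave $I$, the function
$d\mapsto I(\frac12+d)+I(\frac12-d)$ is nonincreasing on $[0,\frac12]$. Since $G$ is symmetric and $\Phi(G)$
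is uniform on $[0,1]$, we conclude that along the subsequence
\[
\E I(F_k)\to\E I(\Phi(\kappa G))\ge\E I(\Phi(G))=\int_0^1I(u)\,du ,
\]
as claimed.\qed

\subsection{Proof of Theorem \ref{thm:heavy}}\label{app:heavy}

We may assume that the medians are zero, that the weights are nonnegative, and that some weight is
positive. Put $n=k+1$, $Y_0=|\theta|$, and $Y_i=w_i|X_i|$ and $\varepsilon_i=\sgn X_i$ for $1\le i\le k$.
Add an independent uniform sign $\varepsilon_0$. By the sign reversal argument of
Appendix~\ref{app:main}, which uses only symmetry, $\err(\varphi_{\id})$ is the least error in predicting
whether $\sum_{i=0}^k\varepsilon_iY_i>0$ from $\varepsilon_0,\dots,\varepsilon_k$. Let $K$ be the number of
positive signs among these.

For the upper bound, condition on the $Y_i$. Almost surely no signed sum of them is zero. Call
$A\subseteq\{0,\dots,k\}$ winning if $\sum_{i\in A}Y_i>\sum_{i\notin A}Y_i$. Winning sets are nonempty and
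pairwise intersecting, and exactly one of $A$ and its complement is winning. By the Erd\H{o}s--Ko--Rado
theorem, for $j\le n/2$ at most a fraction $j/n$ of the $j$-element sets are winning. By taking
complements, for $j>n/2$ at most a fraction $(n-j)/n$ of them are not winning. So the prediction $K>n/2$
has error at most
\begin{align*}
\E\frac{\min(K,n-K)}n
&=\frac1{2^n}\bigg(\sum_{1\le j\le n/2}\binom k{j-1}+\sum_{n/2<j\le k}\binom kj\bigg)\\
&=\frac12-\frac1{2^{k+1}}\binom k{\lfloor k/2\rfloor}.
\end{align*}

For the lower bound, let $U_1,\dots,U_k$ be independent and uniform on $[0,1]$, and let $U_0$ be the
constant $n^{-1/k}$. Each of $U_0,\dots,U_k$ is the largest with probability $1/n$. Take $w_i=1$,
$|X_i|=U_i^r$ and $\theta=U_0^r$. Almost surely, for all large $r$, the largest $Y_i$ exceeds the sum of
the others. Hence, as $r\to\infty$, the conditional probability that $\sum_i\varepsilon_iY_i>0$ given the
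signs tends to $K/n$. The least error therefore tends to $\E\min(K,n-K)/n$.\qed

\end{document}
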